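\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[2]{\left\Vert #1\right\Vert_{#2}}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\allowdisplaybreaks

\begin{document}

\title{Optimal recoverability of the second state\\ in the data-processing inequality}
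\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao and Wilde bounded the loss of relative entropy $D(\rho\|\si)$ under a quantum channel from below by a multiple of $Q^{-1}\E^4$. Here $Q=\tr(\rho^{-1}\si^2)$, and $\E$ is the trace-norm error with which a Petz map of $\rho$ recovers the second state $\si$. They also proved R\'enyi analogues. We determine how far these bounds can be improved for faithful states in finite dimensions. For the universal Petz map, the fourth power can be replaced by a square with the same factor $Q^{-1}$. For a single rotated Petz map this holds up to a logarithm, which is necessary. The optimal exponent is $2+2\al$ for the Petz--R\'enyi quasi-entropy of order $0<\al<1$. It is $1+\al$ for Petz orders $1<\al<2$ and for all sandwiched orders $\al>1$. For sandwiched orders $1/2\le\al<1$, no bound in terms of $Q$ exists. Four-dimensional examples show that these exponents, and the accompanying powers of $Q$, cannot be improved by any channel that recovers $\rho$ exactly. The quadratic bound for the universal map extends to inclusions of von Neumann algebras, for faithful normal states with $D$ and $Q$ finite.
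\end{abstract}

\tableofcontents

\section{Introduction}

The relative entropy $D(\rho\|\si)=\tr\rho(\log\rho-\log\si)$ of two quantum states does not increase when both are sent through a channel $\Phi$ \cite{Lin75}. The same is true of the Petz--R\'enyi divergences of order $0<\al\le2$ \cite{Pet86a} and of the sandwiched R\'enyi divergences \cite{MDSFT13,WWY14} of order $\al\ge1/2$ \cite{FL13}. We call the decrease of such a quantity its \emph{deficit}, and we write
\[
\delta=D(\rho\|\si)-D(\Phi(\rho)\|\Phi(\si)).
\]
By Petz's theorem \cite{Pet86b,Pet88}, for faithful states the equality $\delta=0$ has two mirror-image characterizations. The Petz map $R_\si$ built from $\si$ recovers $\rho$, and the Petz map $R_\rho$ built from $\rho$ recovers $\si$. Since $D$ is not symmetric, these lead to two different stability problems.

Most of the literature concerns recovery of the first state $\rho$. Following \cite{FR15,Wil15}, it was shown in \cite{JRSWW18,SBT17} that an average of rotated Petz maps of $\si$ recovers $\rho$ with trace-norm error $O(\sqrt\delta)$. See \cite{FHSW20,JL20} for von Neumann algebras. The sandwiched deficit of order two controls the error of $R_\si$ itself \cite{CS21,GLMR23,Bha23}. Yang \cite{Yan26} recently found an exact integral formula for $\delta$ and deduced the rate $O(\sqrt\delta)$ for each single rotation, with constants depending on the spectra of the states.

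In the second problem, $\rho$ is to be restored exactly and $\si$ approximately. A state-dependent factor is now needed, because $\delta$ is insensitive to regions where $\rho$ is small, and $\si$ may be concentrated there. Carlen and Vershynina \cite{CV17,CV18} obtained the first bounds, with the norm of the relative modular operator as that factor. Gao and Wilde replaced it by $Q=\tr(\rho^{-1}\si^2)$, which can be finite for bosonic Gaussian states. They proved \cite[Theorem 4.5]{GW20} that
\begin{equation}\label{eq:GW}
\delta\ \ge\ \Big(\frac{\pi}{8\cosh\pi t}\Big)^4Q^{-1}\norm{\si-R^t_\rho(\Phi(\si))}{1}^4,
\qquad
\delta\ \ge\ \frac1{256}\,Q^{-1}\norm{\si-R^{\rm u}_\rho(\Phi(\si))}{1}^4 ,
\end{equation}
where $R_\rho^t$ is the rotated and $R^{\rm u}_\rho$ the universal Petz map. For the Petz--R\'enyi quasi-entropy of order $\al$, their exponent is $4+2|1-\al|$ \cite[Theorem 4.7]{GW20}. Their estimates for sandwiched divergences treat only the first state. We know of no later improvement of these exponents with a prefactor controlled by $Q$, nor of examples matching them. This paper supplies the optimal bounds and the examples.

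\section{Summary of results}

States are faithful throughout, and algebras are finite-dimensional except in the last item.

\begin{enumerate}
\item The fourth power in \eqref{eq:GW} can be lowered to a square (Theorem~\ref{thm:univ}):
\begin{equation}\label{eq:main}
\delta\ \ge\ \tfrac14\,Q^{-1}\norm{\si-R^{\rm u}_\rho(\Phi(\si))}{1}^2 .
\end{equation}
For a single rotation, the worst error is of order $\cosh(\pi t)\sqrt{Q\delta\log(1/(Q\delta))}$ as $Q\delta\to0$ (Theorems~\ref{thm:single} and \ref{thm:log}).

\item For the R\'enyi deficits we find the smallest exponent $r$ in a dimension-free inequality
\[
\text{deficit of order }\al\ \ge\ c_\al\,Q^{-\al}\norm{\si-R^{\rm u}_\rho(\Phi(\si))}{1}^{r}.
\]
The answers are in Table~\ref{tab}. Neither $r$ nor the power of $Q$ can be improved, even if $R^{\rm u}_\rho$ is replaced by the best channel that restores $\rho$, chosen with knowledge of $\si$ (Corollary~\ref{cor:sharp}). The exponent tends to $4$ as $\al\uparrow1$ and equals $2$ at $\al=1$. This jump does not occur in commutative algebras (Remark~\ref{rem:classical}).

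\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Deficit & Exponent in \cite{GW20} & Optimal exponent $r$\\
\hline
Petz, $0<\al<1$ & $6-2\al$ & $2+2\al$\\
Relative entropy, $\al=1$ & $4$ & $2$\\
Petz, $1<\al<2$ & $2+2\al$ & $1+\al$\\
Sandwiched, $1<\al<\infty$ & not treated & $1+\al$\\
Sandwiched, $1/2\le\al<1$ & not treated & no bound exists\\
\hline
\end{tabular}
\caption{Exponents for recovery of $\si$ under a bound on $Q$.}\label{tab}
\end{table}

\item In \eqref{eq:main} one may replace $Q$ by $\exp D_{p,z}(\si\|\rho)$, where $D_{p,z}$ is the two-parameter R\'enyi divergence, $p>1$, and $\max\{p-1,p/2\}\le z\le p$. The optimal exponent is then $2z/(p-1)$ (Theorems~\ref{thm:univ} and \ref{thm:lower}). In particular, the fourth power is the right one for the sandwiched version of $Q$.

\item Inequality \eqref{eq:main} holds for inclusions of arbitrary von Neumann algebras and faithful normal states, when $D(\rho\|\si)$ and $Q$ are finite (Theorem~\ref{thm:vna}).
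\end{enumerate}

The proof of \eqref{eq:GW} passes through a Hilbert-space distance for which the fourth power is already optimal (Remark~\ref{rem:hilbert}). To get past it, we note that the two error vectors of \cite{GW20}, one for each state, are the same operator multiplied by different weights. In the trace norm, changing the weight costs only a factor $\sqrt Q$.

Section~\ref{sec:prelim} fixes notation and collects the resolvent identities. Section~\ref{sec:upper} proves the recovery bounds, and Section~\ref{sec:lower} constructs the examples. Section~\ref{sec:vna} treats von Neumann algebras.

\section{Preliminaries}\label{sec:prelim}

\subsection{Divergences and Petz maps}

Let $\M$ be a finite-dimensional von Neumann algebra with a faithful trace $\tau$ and norms $\norm{x}{p}=\tau(|x|^p)^{1/p}$. Let $\N\subset\M$ be a unital subalgebra with trace-preserving conditional expectation $E$. Fix invertible densities $\rho,\si\in\M$, and write $\rho_\N=E(\rho)$ and $\si_\N=E(\si)$. Logarithms are natural. The deficits we study are
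\begin{align*}
\delta&=D(\rho\|\si)-D(\rho_\N\|\si_\N),\\
\delta_\al&=\big|\tau(\rho^\al\si^{1-\al})-\tau(\rho_\N^\al\si_\N^{1-\al})\big|,\\
\widetilde\delta_\al&=\Big|\tau\big((\rho^{1/2}\si^{\frac{1-\al}{\al}}\rho^{1/2})^\al\big)-\tau\big((\rho_\N^{1/2}\si_\N^{\frac{1-\al}{\al}}\rho_\N^{1/2})^\al\big)\Big|.
\end{align*}
We regard $\delta$ as having order $\al=1$. The sandwiched trace here is the $\al$-th power of the quantity $\widetilde Q_\al$ of \cite{GW20}. Put
\[
Q=\tau(\rho^{-1}\si^2)=\norm{\si\rho^{-1/2}}{2}^2,\qquad Q_\N=\tau(\rho_\N^{-1}\si_\N^2).
\]
This is the Petz quasi-entropy of order two with reversed arguments. It does not increase under channels, so $Q_\N\le Q$.

Call $(p,z)$ \emph{admissible} if $p>1$ and $z\ge\max\{p-1,p/2\}$. For such a pair set
\[
\theta=\frac{p-1}{z}\in(0,1],\qquad
K_{p,z}(\si\|\rho)=\Big[\tau\big((\rho^{-\theta/2}\si^{p/z}\rho^{-\theta/2})^z\big)\Big]^{1/(p-1)} .
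\]
Then $\log K_{p,z}$ is the divergence $D_{p,z}$ of \cite{AD15}, and $K_{2,1}(\si\|\rho)=Q$. For admissible pairs with $z\le p$, it does not increase under channels \cite{Zha20}.

For $\omega\in\{\rho,\si\}$ and $t\in\R$, the rotated and universal Petz maps \cite{Wil15,JRSWW18} are
\[
R^t_\omega(x)=a_\omega^t\,x\,(a_\omega^t)^*,\qquad a^t_\omega=\omega^{\frac12-it}\omega_\N^{-\frac12+it},\qquad
R^{\rm u}_\omega=\int_\R R^t_\omega\,d\mu(t),
\]
where $d\mu(t)=\frac{\pi}{2}\cosh^{-2}(\pi t)\,dt$ is a probability measure. These are channels from $\N$ to $\M$ that send $\omega_\N$ to $\omega$. We use three recovery errors:
\[
\E_t=\norm{\si-R^t_\rho(\si_\N)}{1},\qquad
\E_{\rm u}=\norm{\si-R^{\rm u}_\rho(\si_\N)}{1},\qquad
\E_*=\min_R\norm{\si-R(\si_\N)}{1}.
\]
The minimum is over all channels $R:\N\to\M$ with $R(\rho_\N)=\rho$. Thus $\E_*\le\E_{\rm u}\le\int\E_t\,d\mu(t)$.

\begin{rem}
The theorems of Section~\ref{sec:upper} pass to any channel $\Phi$ between matrix algebras. Restrict the output to the support of $\Phi(1)$, and let $U$ be a Stinespring isometry whose range is a proper subspace. Let $\eta$ be the maximally mixed state on the complement of that range. Apply the subalgebra result to the partial trace and the states $(1-\eps)U\rho U^*+\eps\eta$ and $(1-\eps)U\si U^*+\eps\eta$. As $\eps\to0$, the divergences and the Petz recovery errors converge to those for $\Phi$.
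\end{rem}

\subsection{Resolvent identities}

We recall the setup of \cite{CV17} and \cite[Section 4]{GW20}. Let $\Delta x=\si x\rho^{-1}$ on $L_2(\M)$ and $\Delta_\N x=\si_\N x\rho_\N^{-1}$ on $L_2(\N)$. Put $\xi=\rho^{1/2}$ and $\xi_\N=\rho_\N^{1/2}$. For an operator $T$ on $L_2(\M)$ or $L_2(\N)$, we write $\av T$ for its expectation in $\xi$ or $\xi_\N$, respectively. The isometry $Vx=x\rho_\N^{-1/2}\rho^{1/2}$ satisfies $V\xi_\N=\xi$ and $V^*\Delta V=\Delta_\N$. For $\la>0$ define
\[
\zeta_\la=(\Delta+\la)^{-1}\xi-V(\Delta_\N+\la)^{-1}\xi_\N,\qquad
F(\la)=\av{(\Delta+\la)^{-1}}-\av{(\Delta_\N+\la)^{-1}}.
\]
Expanding $\langle\zeta_\la,(\Delta+\la)\zeta_\la\rangle$ gives
\begin{equation}\label{eq:F}
F(\la)=\norm{\Delta^{1/2}\zeta_\la}{2}^2+\la\norm{\zeta_\la}{2}^2 .
\end{equation}
The integral representations of the logarithm and of powers give
\begin{equation}\label{eq:deficits}
\delta=\int_0^\infty F(\la)\,d\la,\qquad
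\delta_\al=\frac{|\sin\pi\al|}{\pi}\int_0^\infty\la^{1-\al}F(\la)\,d\la\quad(0<\al<2,\ \al\ne1).
\end{equation}
They also give the two error vectors of \cite[Lemmas 4.2 and 4.10]{GW20}:
\begin{align}
w_t&:=\si^{\frac12+it}\rho^{-it}-\si_\N^{\frac12+it}\rho_\N^{-\frac12-it}\rho^{\frac12}
=-\frac{\cosh\pi t}{\pi}\int_0^\infty\la^{\frac12+it}\zeta_\la\,d\la,\label{eq:w}\\
v_t&:=\rho^{\frac12}-\si^{\frac12+it}\si_\N^{-\frac12-it}\rho_\N^{\frac12+it}\rho^{-it}
=\frac{\cosh\pi t}{\pi}\,\Delta^{\frac12+it}\int_0^\infty\la^{-\frac12-it}\zeta_\la\,d\la.\label{eq:v}
\end{align}

The second estimate in the next lemma is contained in \cite[Theorem II.1]{Yan26}; see also \cite{JL20}. We include a short proof that will be reused in Section~\ref{sec:vna}.

\begin{lemma}\label{lem:basic}
We have $F(\la)\le\min\{\la^{-1},Q\la^{-3}\}$ and $\int_\R\norm{v_t}{2}^2\,d\mu(t)\le\delta$.
\end{lemma}

\begin{proof}
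The bound $F(\la)\le\la^{-1}$ is immediate. Next, use
\[
\frac1{x+\la}=\frac1\la-\frac{x}{\la^2}+\frac{x^2}{\la^2(x+\la)} .
\]
Since $\av\Delta=\av{\Delta_\N}=1$, the first two terms cancel in $F$, and $F(\la)\le\la^{-3}\av{\Delta^2}=Q\la^{-3}$.

After the substitution $\la=e^x$, equation \eqref{eq:v} says that $\pi\Delta^{-it}v_t/\cosh\pi t$ is the Fourier transform of $e^{x/2}\Delta^{1/2}\zeta_{e^x}$. By Plancherel's theorem, \eqref{eq:F} and \eqref{eq:deficits},
\[
\int_\R\norm{v_t}{2}^2d\mu(t)=\int_0^\infty\norm{\Delta^{1/2}\zeta_\la}{2}^2d\la\le\delta.\qedhere
\]
\end{proof}

\section{Recoverability of the second state via Petz maps}\label{sec:upper}

\subsection{Comparison of the two Petz maps}

Put $Y_t=a^t_\rho-a^t_\si$. Direct multiplication shows that
\begin{equation}\label{eq:Y}
v_{-t}=Y_t\,\rho_\N^{\frac12-it}\rho^{it},\qquad w_t=-\si_\N^{\frac12+it}\,Y_t^*\,\rho^{-it},
\end{equation}
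and that, for $\gamma\in\N$,
\begin{equation}\label{eq:diff}
R^t_\rho(\gamma)-R^t_\si(\gamma)=Y_t\gamma(a^t_\rho)^*+a^t_\si\gamma Y_t^* .
\end{equation}
At $t=0$, Carlen and Vershynina \cite[(1.30)--(1.31)]{CV17} passed between the two weights in \eqref{eq:Y} at the cost of operator norms of inverses. We use instead that \eqref{eq:diff} contains a full power of $\gamma$. Let
\[
\A=\{a\in\M: E(a^*a)=1\}.
\]
This set contains $a_\rho^t$ and $a_\si^t$, and $\norm{ax}{2}=\norm{x}{2}$ for $a\in\A$ and $x\in\N$.

\begin{lemma}\label{lem:transfer}
Let $(p,z)$ be admissible, let $\gamma$ be a faithful state on $\N$, and let $a\in\A$. Then
\[
\norm{Y_t\gamma a^*}{1}\le 2^{1-\theta}K_{p,z}(\gamma\|\rho_\N)^{\theta/2}\norm{v_{-t}}{2}^{\theta}.
\]
\end{lemma}

\begin{proof}
Let $G=E(Y_t^*Y_t)$. Then $0\le G\le4$, and $\tau(G\rho_\N)=\norm{v_{-t}}{2}^2$ by \eqref{eq:Y}. For $\eps>0$, use the polar decomposition to write $(G+\eps)^{1/2}\gamma=xy$ with $x,y\in\N$ and $\norm x2\norm y2=\norm{xy}{1}$. Then
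\[
\norm{Y_t\gamma a^*}{1}\le\norm{Y_t(G+\eps)^{-1/2}x}{2}\norm{ya^*}{2}\le\norm x2\norm y2 .
\]
Letting $\eps\to0$ gives $\norm{Y_t\gamma a^*}{1}\le\norm{G^{1/2}\gamma}{1}$. Since $\frac\theta2+\frac1{2z}+\frac{2z-p}{2z}=1$, H\"older's inequality gives
\[
\norm{G^{1/2}\gamma}{1}\le\norm{G^{\frac{1-\theta}2}}{\infty}\,\norm{G^{\frac\theta2}\rho_\N^{\frac\theta2}}{2/\theta}\,
\norm{\rho_\N^{-\frac\theta2}\gamma^{\frac p{2z}}}{2z}\,\norm{\gamma^{1-\frac p{2z}}}{2z/(2z-p)} .
\]
The first factor is at most $2^{1-\theta}$. The second is at most $\tau(G\rho_\N)^{\theta/2}$, by the Araki--Lieb--Thirring inequality $\tau((B^{\theta/2}G^\theta B^{\theta/2})^{1/\theta})\le\tau(BG)$ for $B,G\ge0$ and $0<\theta\le1$ \cite{Ara90}. The third equals $K_{p,z}(\gamma\|\rho_\N)^{\theta/2}$, and the fourth equals $1$.
\end{proof}

For single rotations we use the following norm on $\M$, which does not depend on $t$:
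\[
\tn x=\sup_{a\in\A}\norm{a\,\si_\N^{1/2}x}{1}.
\]

\begin{lemma}\label{lem:norm}
For all $x\in\M$ and $t\in\R$,
\[
\tn x\le\norm x2,\qquad \E_t\le2\tn{w_t}\le2\sqrt Q\norm{v_{-t}}{2}.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\|a\si_\N^{1/2}\|_2=1$. The set $\A$ is invariant under $a\mapsto a\si_\N^{it}$, so \eqref{eq:Y} gives $\tn{w_t}=\sup_{a\in\A}\norm{Y_t\si_\N a^*}{1}$. Now apply \eqref{eq:diff} with $\gamma=\si_\N$, and Lemma~\ref{lem:transfer} with $(p,z)=(2,1)$.
\end{proof}

\subsection{Recoverability for quantum relative entropy}

The first theorem shows that the universal Petz maps of $\rho$ and $\si$ nearly agree on all inputs whose divergence from $\rho_\N$ is moderate.

\begin{theorem}\label{thm:univ}
Let $\rho,\si$ be faithful states on $\M$, and let $(p,z)$ be admissible. For every faithful state $\gamma$ on $\N$,
\[
\delta\ \ge\ \frac{4}{K_{p,z}(\gamma\|\rho_\N)}\Big(\frac14\norm{R^{\rm u}_\rho(\gamma)-R^{\rm u}_\si(\gamma)}{1}\Big)^{2z/(p-1)} .
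\]
For $\gamma=\si_\N$ the norm equals $\E_{\rm u}$. In particular,
\begin{equation}\label{eq:two}
\delta\ \ge\ \frac{\E_{\rm u}^2}{4Q_\N}\ \ge\ \frac{\E_{\rm u}^2}{4Q},
\qquad
\delta\ \ge\ \frac{\E_{\rm u}^4}{64\,\tau\big((\rho_\N^{-1/4}\si_\N\rho_\N^{-1/4})^2\big)} .
\end{equation}
\end{theorem}

\begin{proof}
Write $K=K_{p,z}(\gamma\|\rho_\N)$. By \eqref{eq:diff}, Lemma~\ref{lem:transfer}, Jensen's inequality and Lemma~\ref{lem:basic},
\[
\norm{R^{\rm u}_\rho(\gamma)-R^{\rm u}_\si(\gamma)}{1}\le2^{2-\theta}K^{\theta/2}\int\norm{v_{-t}}{2}^\theta\,d\mu(t)\le4\,(K\delta/4)^{\theta/2}.
\]
The pairs $(2,1)$ and $(2,2)$ give \eqref{eq:two}.
\end{proof}

The constant $1/4$ is within a factor two of the best possible. Indeed, for $\N=\C1$ and $\si\to\rho$ we have $Q\to1$, and the claim reduces to Pinsker's inequality, whose constant $1/2$ is sharp in that limit.

To pass from the average to a single rotation, we bound the value of a band-limited function by its $L^2$ norm. Yang \cite[Section IV]{Yan26} uses this principle with a bandwidth determined by the spectra of the states. Working with $w_t$ and $\tn\cdot$ makes the bandwidth depend only on $Q\delta$.

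\begin{theorem}\label{thm:single}
Let $\rho,\si$ be faithful states with $\kappa:=Q\delta\in(0,1]$. For every $t\in\R$,
\[
\E_t\le\frac{2\cosh\pi t}{\pi}\,\sqrt\kappa\,\Big(3+\sqrt{\log(1/\kappa)}\Big).
\]
\end{theorem}

\begin{proof}
Set $g(t)=-\pi w_t/\cosh\pi t$ and $\varphi(x)=e^{3x/2}\zeta_{e^x}$. By \eqref{eq:w}, $g(t)=\int_\R e^{itx}\varphi(x)\,dx$. By \eqref{eq:F}, $\norm{\varphi(x)}{2}\le e^xF(e^x)^{1/2}$, so $\varphi\in L^1\cap L^2$ by Lemma~\ref{lem:basic}. Lemmas~\ref{lem:norm} and \ref{lem:basic} give
\[
\int_\R\tn{g(t)}^2dt\le2\pi Q\int_\R\norm{v_{-t}}{2}^2d\mu(t)\le2\pi\kappa .
\]
Let $I=[\log Q,\log(1/\delta)]$, an interval of length $\log(1/\kappa)$. The function $k(t)=\frac1{2\pi}\int_Ie^{itx}dx$ satisfies $\int|k|^2=|I|/2\pi$. By Parseval's identity, $\int_Ie^{itx}\varphi(x)\,dx=(k*g)(t)$, and by Cauchy--Schwarz,
\[
\tn{(k*g)(t)}\le\int_\R|k(t-t')|\,\tn{g(t')}\,dt'\le\sqrt{\kappa\log(1/\kappa)} .
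\]
Outside $I$ we use $\tn\cdot\le\norm\cdot2$. That part contributes at most
\[
\int_0^{Q}\sqrt{F(\la)}\,d\la+\int_{1/\delta}^\infty\sqrt{Q\la^{-3}}\,d\la\le\sqrt{Q\delta}+2\sqrt{Q\delta}.
\]
Add the two estimates and use $\E_t\le2\tn{w_t}$.
\end{proof}

\subsection{Recoverability for Petz--R\'enyi quasi-entropy}

\begin{theorem}\label{thm:petz}
Let $\rho,\si$ be faithful states, let $t\in\R$, and put $J=\pi\delta_\al/|\sin\pi\al|$. Then
\[
\E_t\le\frac{2\cosh\pi t}{\pi}\times
\begin{cases}
\big(2+\al^{-1/2}\big)\,(Q^\al J)^{1/(2+2\al)},&0<\al<1,\\[2pt]
\big(1+(\al-1)^{-1/2}\big)\,(Q^\al J)^{1/(1+\al)},&1<\al<2.
\end{cases}
\]
The same bounds hold for $\E_{\rm u}$ without the factor $2\cosh(\pi t)/\pi$.
\end{theorem}

\begin{proof}
By \eqref{eq:deficits}, $J=\int\la^{1-\al}F(\la)\,d\la$. If $J=0$, then $\zeta_\la=0$ for all $\la$ and $\E_t=0$. Otherwise let $T=(Q/J)^{1/(1+\al)}$, so that $JT^\al=Q/T=(Q^\al J)^{1/(1+\al)}$. We split the integrals at $T$, using Cauchy--Schwarz below $T$ and $F\le Q\la^{-3}$ above it.

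For $\al<1$, combine $\E_t\le2\norm{w_t}{2}$ with \eqref{eq:w} and \eqref{eq:F}:
\[
\frac{\pi\E_t}{2\cosh\pi t}\le\int_0^\infty\sqrt{F(\la)}\,d\la\le\sqrt{JT^\al/\al}+2\sqrt{Q/T}.
\]
For $\al>1$, combine $\E_t\le2\sqrt Q\norm{v_{-t}}{2}$ with \eqref{eq:v} and \eqref{eq:F}:
\[
\frac{\pi\E_t}{2\cosh\pi t}\le\sqrt Q\int_0^\infty\sqrt{F(\la)/\la}\,d\la\le\sqrt{\frac{QJT^{\al-1}}{\al-1}}+\frac QT .
\]
These are the stated bounds. The last claim follows from $\int\cosh(\pi t)\,d\mu(t)=\pi/2$.
\end{proof}

\begin{rem}\label{rem:classical}
Suppose that $\M$ is commutative and $0<\al<1$. Put $L=\si/\rho$, $L_\N=\si_\N/\rho_\N$ and $\Lambda=\max\{L,L_\N\}$, and let $\mathbb E$ denote expectation under $\rho$. Then $\E_t=\mathbb E|L-L_\N|$. Since $L_\N$ is the conditional expectation of $L$, Taylor's formula gives
\[
\delta_\al\ge\tfrac12\al(1-\al)\,\mathbb E\big[(L-L_\N)^2\Lambda^{-1-\al}\big].
\]
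Jensen's inequality gives $\mathbb E\Lambda^{1+\al}\le2Q^\al$. Hence $\E_t^2\le4Q^\al\delta_\al/(\al(1-\al))$ by Cauchy--Schwarz. So the exponent $2$ suffices here, whereas $2+2\al$ will turn out to be necessary for matrices.
\end{rem}

\subsection{Recoverability for sandwiched R\'enyi quasi-entropy}

We show that the sandwiched deficit controls $\delta$. The argument uses the optimized-divergence formula of \cite{Wil18}, with the auxiliary state lifted by the Petz map as in \cite[Lemma 4.17]{GW20}. The additional step is \eqref{eq:logsplit} below, which is related to the operator form of weak monotonicity in \cite{LKH22}.

\begin{theorem}\label{thm:sand}
Let $\rho,\si$ be faithful states, let $1<\al<\infty$, and put $B_\al=2\al+\frac{2\pi}{\al\sin(\pi/\al)}$. Then
\[
\delta\le B_\al\,Q_\N^{\frac{\al-1}{\al+1}}\,\widetilde\delta_\al^{\frac2{\al+1}},
\qquad
\E_{\rm u}\le2\sqrt{B_\al}\,\big(Q_\N^\al\,\widetilde\delta_\al\big)^{1/(1+\al)} .
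\]
\end{theorem}

\begin{proof}
Let $\beta=1-1/\al$, $X=\rho^{1/2}\si^{-\beta}\rho^{1/2}$ and $X_0=\rho_\N^{1/2}\si_\N^{-\beta}\rho_\N^{1/2}$. Put $\omega_0=X_0^\al\in\N$ and $\omega=R_\rho^0(\omega_0)$. These are positive and invertible, and they have the same trace. Define $\Gamma x=\si x\omega^{-1}$ on $L_2(\M)$ and $\Gamma_0x=\si_\N x\omega_0^{-1}$ on $L_2(\N)$. From $(a^0_\rho)^*\omega^{-1}a_\rho^0=\omega_0^{-1}$ we get $V^*\Gamma V=\Gamma_0$. As in \eqref{eq:F}, it follows that
\[
H(\la):=\av{(\Gamma+\la)^{-1}}-\av{(\Gamma_0+\la)^{-1}}\ge0 .
\]
We need three facts.

First, Young's inequality gives $\av{\Gamma^{-\beta}}=\tau(X\omega^\beta)\le\al^{-1}\tau(X^\al)+\beta\tau(\omega)$. For $(X_0,\omega_0)$ it is an equality. Subtracting,
\begin{equation}\label{eq:young}
\frac{\sin\pi\beta}{\pi}\int_0^\infty\la^{-\beta}H(\la)\,d\la=\av{\Gamma^{-\beta}}-\av{\Gamma_0^{-\beta}}\le\frac{\widetilde\delta_\al}{\al}.
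\end{equation}

Second, $\av{\log\Gamma}=D(\rho\|\omega)-D(\rho\|\si)$, and similarly for $\Gamma_0$. The channel $R^0_\rho$ sends $(\rho_\N,\omega_0)$ to $(\rho,\omega)$. Data processing under this channel gives
\begin{equation}\label{eq:logsplit}
\int_0^\infty H(\la)\,d\la=\av{\log\Gamma_0}-\av{\log\Gamma}=\delta+D(\rho_\N\|\omega_0)-D(\rho\|\omega)\ge\delta .
\end{equation}

Third, $\omega_0^{-2/\al}=X_0^{-2}=\rho_\N^{-1/2}\si_\N^\beta\rho_\N^{-1}\si_\N^\beta\rho_\N^{-1/2}$. Since $2/\al+2\beta=2$,
\begin{equation}\label{eq:moment}
\av{\Gamma_0^{2/\al}}=\tau\big(\rho_\N^{1/2}\si_\N^{2/\al}\rho_\N^{1/2}X_0^{-2}\big)=Q_\N .
\end{equation}

We now estimate the tail of $H$. Let $j(x)=\log(1+x)-x/(1+x)$. We have $j(0)=0$ and $0\le j'(x)=x/(1+x)^2\le x^{2/\al-1}$, so $0\le j(x)\le\frac\al2x^{2/\al}$. For $S>0$, integrating the resolvents and using \eqref{eq:moment} gives
\[
\int_S^\infty H(\la)\,d\la-SH(S)=\av{j(\Gamma_0/S)}-\av{j(\Gamma/S)}\le\frac\al2S^{-2/\al}Q_\N .
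\]
Together with \eqref{eq:logsplit}, this yields
\[
\delta\le\frac{d}{dS}\Big(S\int_0^SH(\la)\,d\la\Big)+\frac\al2S^{-2/\al}Q_\N .
\]
Average over $S\in[T/2,T]$ and apply \eqref{eq:young}:
\[
\delta\le2\int_0^TH(\la)\,d\la+2\al T^{-2/\al}Q_\N\le\frac{2\pi}{\al\sin\pi\beta}\,T^\beta\widetilde\delta_\al+2\al T^{-2/\al}Q_\N .
\]
Choose $T=(Q_\N/\widetilde\delta_\al)^{\al/(1+\al)}$, or let $T\to\infty$ if $\widetilde\delta_\al=0$. This proves the first inequality. The second follows from \eqref{eq:two}.
\end{proof}

\section{Optimality of the recovery bounds}\label{sec:lower}

In this section $\tau$ is the matrix trace. The first lemma is an obstruction that applies to every recovery channel.

\begin{lemma}\label{lem:obstruct}
We have $\E_*\ge\la_{\min}(\rho)^{1/2}\big(\sqrt Q-\sqrt{Q_\N}\big)$.
\end{lemma}

\begin{proof}
Let $R$ be a channel with $R(\rho_\N)=\rho$, and put $\gamma=R(\si_\N)$. Data processing under $R$ gives $\|\gamma\rho^{-1/2}\|_2\le\sqrt{Q_\N}$. Hence
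\[
\sqrt Q-\sqrt{Q_\N}\le\norm{(\si-\gamma)\rho^{-1/2}}{2}\le\la_{\min}(\rho)^{-1/2}\norm{\si-\gamma}{1}.\qedhere
\]
\end{proof}

The following rescaling lets us prescribe the size of $Q$. Start from an inclusion $\N_0\subset M_n$, a positive definite matrix $\rho_0$ with $\tr\rho_0\le2$, and a state $\si_0$. Mark the quantities of this pair by a superscript $0$. For $0<s\le1/4$, put
\begin{equation}\label{eq:pad}
\rho=s\rho_0\oplus(1-s\tr\rho_0),\qquad\si=\tfrac12\si_0\oplus\tfrac12,\qquad\N=\N_0\oplus\C\subset M_{n+1}.
\end{equation}
The last summand cancels in each deficit, so a deficit of order $\al$ is multiplied by $2^{\al-1}s^\al$. The last summand contributes at most $1/2$ to $Q$, while $Q^0\ge1/\tr\rho_0\ge1/2$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:padQ}
Q\le\frac{Q^0}{2s},\qquad Q-Q_\N=\frac{Q^0-Q^0_\N}{4s},\qquad\E_t=\tfrac12\E_t^0 .
\end{equation}
In particular, if $q\ge8$, $s=2/q$ and $Q^0\le4$, then $Q\le q$.

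\subsection{Lower bounds for arbitrary recovery channels}

\begin{theorem}\label{thm:lower}
Let $\M=M_4$, $\N=M_2\oplus\C\oplus\C$ and $d>0$. In each of the following cases there are faithful states $\rho,\si$ with the stated properties. The constants are positive and depend only on their subscripts.
\begin{enumerate}
\item[i)] For any of the first four rows of Table~\ref{tab} and any $q\ge8$: $Q\le q$, the deficit is at most $d$, and
\[
\E_*\ge c_\al\min\{1,(q^\al d)^{1/r}\}.
\]
\item[ii)] For $1/2\le\al<1$: $Q\le8$, $\widetilde\delta_\al\le d$ and $\E_*\ge1/120$. The state $\rho$ does not depend on $d$.
\item[iii)] For admissible $(p,z)$ and $q\ge q_{p,z}$: both $K_{p,z}(\si\|\rho)$ and $K_{p,z}(\si_\N\|\rho_\N)$ are at most $q$, $\delta\le d$, and
\[
\E_*\ge c_{p,z}\min\{1,(qd)^{(p-1)/(2z)}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use \eqref{eq:pad} with $\N_0=M_2\oplus\C$ and
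\[
\rho_0=\begin{pmatrix}1&0&0\\0&b&b/2\\0&b/2&b\end{pmatrix},\qquad0<b\le\frac19 .
\]
Its eigenvalues are $1,3b/2,b/2$, and its restriction is $\operatorname{diag}(1,b,b)$. Thus $\la_{\min}(\rho)=sb/2$, and Lemma~\ref{lem:obstruct} and \eqref{eq:padQ} give
\begin{equation}\label{eq:low}
\E_*\ge\sqrt{\frac{sb}2}\;\frac{Q-Q_\N}{2\sqrt Q}\ge\frac{\sqrt b\,(Q^0-Q_\N^0)}{8\sqrt{Q^0}} .
\end{equation}
We always take $\si_0\in\N_0$. The terms containing $\log\si_0$ then cancel in the deficit, and
\begin{equation}\label{eq:d0}
\delta^0=\big(\tfrac32\log\tfrac32+\tfrac12\log\tfrac12\big)\,b\le b/3 .
\end{equation}

\emph{A commuting choice.} Let $\si_0=\operatorname{diag}(1-2\sqrt b,\sqrt b,\sqrt b)$. Then
\[
Q^0=(1-2\sqrt b)^2+\tfrac83\le4,\qquad Q^0_\N=(1-2\sqrt b)^2+2,
\]
so $\E_*\ge\sqrt b/24$ by \eqref{eq:low}. Since $\si_0$ commutes with $\rho_0$, for $\al>1$ we have
\[
\delta^0_\al=\widetilde\delta^{\,0}_\al=\big((3/2)^\al+(1/2)^\al-2\big)\,b^{(1+\al)/2}.
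\]

\emph{A nearly pure choice.} For $b\le m\le1$, let $\psi=(\sqrt{1-m},\sqrt m,0)^{T}$ and $\si_0=(1-3\eps)\psi\psi^*+\eps1$. The quantities $Q^0$, $Q^0_\N$, $K_{p,z}$ and the deficits of order $\al<1$ are continuous at $\eps=0$. At $\eps=0$,
\[
Q^0=1-m+\frac{4m}{3b}\le\frac{7m}{3b},\qquad Q^0-Q_\N^0=\frac m{3b},
\]
so the right side of \eqref{eq:low} is at least $\sqrt m/(8\sqrt{21})$. Hence $\E_*\ge\sqrt m/40$ for all small $\eps>0$. Also at $\eps=0$, for $\al<1$,
\[
\delta^0_\al=mb^\al\Big(1-\frac{(3/2)^\al+(1/2)^\al}2\Big)<mb^\al,\qquad\widetilde\delta^{\,0}_\al=0 .
\]
The second equality holds because both sandwiched traces equal $(1-m+mb)^\al$.

\emph{Proof of} i). Take $s=2/q$. For $\al\ge1$ use the commuting choice. For $\al<1$ use the nearly pure choice with $m=b$ and small $\eps$. In all cases $Q\le q$, $\E_*\ge\sqrt b/40$, and the deficit is at most $C_\al q^{-\al}b^{r/2}$ for a constant $C_\al$. Choose $b=\min\{1/9,(q^\al d/C_\al)^{2/r}\}$.

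\emph{Proof of} ii). Use the nearly pure choice with $s=1/4$, $m=b=1/9$, and small $\eps$.

\emph{Proof of} iii). Use the nearly pure choice with $m=b^\theta$. Then $\langle\psi,\rho_0^{-\theta}\psi\rangle\le1+m(2/b)^\theta\le3$. At $\eps=0$,
\[
K_{p,z}(\si\|\rho)^{p-1}=2^{-p}\Big(s^{1-p}\langle\psi,\rho_0^{-\theta}\psi\rangle^z+(1-s\tr\rho_0)^{1-p}\Big)<(3^z+1)s^{1-p},
\]
and the same bound holds for the restrictions. So both values of $K_{p,z}$ are at most $C/s$ for small $\eps$, where $C=(3^z+1)^{1/(p-1)}$. For $q\ge4C$ take $s=C/q$ and $b=\min\{1/9,3d/s\}$. Then $\delta\le d$ by \eqref{eq:d0}, and $\E_*\ge b^{\theta/2}/40$.
\end{proof}

Combining part i) with Theorems~\ref{thm:univ}, \ref{thm:petz} and \ref{thm:sand}, and with $\E_{\rm u}\le2$, determines the worst-case error up to constants.

\begin{cor}\label{cor:sharp}
Fix one of the first four rows of Table~\ref{tab} and an order $\al$ in its range. There are $c_\al,C_\al>0$ such that, for all $q\ge8$ and $d>0$,
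\[
c_\al\min\{1,(q^\al d)^{1/r}\}\le\sup\E_*\le\sup\E_{\rm u}\le C_\al\min\{1,(q^\al d)^{1/r}\}.
\]
The suprema are over all finite-dimensional inclusions and all faithful states with $Q\le q$ and deficit at most $d$.
\end{cor}

\begin{rem}
For the Holevo fidelity, $\al=1/2$, the optimal exponent is $3$, in place of $5$ in \cite[Example 4.8]{GW20}. For $0<\al<1$, the deficit $\delta_\al$ is unchanged if we swap the states and replace $\al$ by $1-\al$. Hence the optimal exponent for recovering the \emph{first} state under a bound on $\tr(\rho^2\si^{-1})$ is $4-2\al$. The exponents in \cite[Theorem 4.15]{GW20} for this range exceed $2/\al$.
\end{rem}

\begin{rem}\label{rem:hilbert}
For the commuting choice, $Q\delta\le b$, while
\[
\norm{w_0}{2}^2=\tfrac12\sqrt b\,\Big[(1-\sqrt{3/2})^2+(1-\sqrt{1/2})^2\Big].
\]
So the estimate $\norm{w_0}{2}=O((Q\delta)^{1/4})$, from which \eqref{eq:GW} is derived, cannot be improved.
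\end{rem}

\subsection{Lower bound for a single rotated Petz map}

We now show that both the logarithm and the factor $\cosh\pi t$ in Theorem~\ref{thm:single} are necessary. The example has many widely spread eigenvalues. Their contributions add coherently in the recovery error, but distant ones are almost orthogonal in the deficit.

\begin{theorem}\label{thm:log}
For every $t\in\R$ there is $\kappa_t>0$ with the following property. If $q\ge8$, $d>0$ and $qd\le\kappa_t$, then there are a finite-dimensional inclusion and faithful states with $Q\le q$, $\delta\le d$ and
\[
\E_t\ge\frac{\cosh\pi t}{100}\sqrt{qd\,\log\frac1{qd}} .
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} The function $\ell(x)=x/(2\sinh(x/2))$ is the convolution square of $1/(2\cosh(x/2))$, so $\int\ell(x)e^{itx}dx=\pi^2/\cosh^2\pi t$. Consider
\[
S_{n,h}=\frac hn\sum_{j,k=1}^n\ell((j-k)h)\,e^{it(j-k)h}.
\]
As $n\to\infty$, this tends to the Riemann sum of that integral with mesh $h$. We may therefore fix $h\in(0,1)$ so that $S_{n,h}\le12/\cosh^2\pi t$ for all large $n$.

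Let $C_t$ satisfy $|x^{it}-x^{1/2}|\le C_t|x-1|$ for all $x>0$. Fix $\vartheta\in(0,h]$ with $C_t\sqrt\vartheta\le1/2$. Let $\eps>0$ be small, depending only on $t$, and put $n=\lfloor\log(1/\eps)/(4h)\rfloor$.

\emph{The states.} On $\C^n$ let
\[
B=\operatorname{diag}(b_1,\dots,b_n),\quad b_j=\vartheta e^{-jh},\qquad\phi=n^{-1/2}(1,\dots,1)^T,\qquad y=\tfrac12B^{\frac12+it}\phi .
\]
Adjoin two orthonormal vectors $o$ and $f$. On $\C^n\oplus\C f$ define
\[
A=\begin{pmatrix}B&y\\y^*&1\end{pmatrix}\ \ge\ \frac12\,(B\oplus1).
\]
On $\C o\oplus\C^n\oplus\C f$ let $\N_0=M_{n+1}\oplus\C$, $P=1\oplus A$ and $X=o\phi^*+\phi o^*\in\N_0$. Since $\tr B\le\vartheta/h\le1$, we have $Z:=\tr P\in[2,3]$. Set
\[
\rho_0=P/Z,\qquad\si_0=(P+\eps X)/Z .
\]
Both $P$ and its restriction $1\oplus B\oplus1$ are bounded below by $\nu:=b_n/2\ge\vartheta\eps^{1/4}/2$. For small $\eps$ we have $\eps\le\nu/2$. Then $\si_0$ is a faithful state, and
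\[
Q^0=1+\eps^2\tr(X^2P^{-1})/Z\le2 .
\]

\emph{The recovery error.} The rotated Petz map of $\rho_0$ sends $X$ to $o\phi'^*+\phi'o^*$, where $\phi'=A^{-it}\chi$ and $\chi=A^{1/2}B^{-\frac12+it}\phi$. The vector $\chi$ has norm one, and
\[
\langle A^{1/2}f,\chi\rangle=\langle y,B^{-\frac12+it}\phi\rangle=\tfrac12 .
\]
Moreover,
\[
\|A^{it}f-A^{1/2}f\|\le C_t\|(A-1)f\|=C_t\|y\|\le\tfrac14 .
\]
Hence $|\langle f,\phi'\rangle|=|\langle A^{it}f,\chi\rangle|\ge1/4$. Since $\langle f,\phi\rangle=0$,
\begin{equation}\label{eq:logerr}
\E^0_t=2\eps\|\phi-\phi'\|/Z\ge\eps/6 .
\end{equation}

\emph{The deficit.} Expand the resolvent of $P+\eps X$ to second order in the integral formula for the logarithm. Since $\tr X=0$, $\|X\|_\infty=1$ and $\tr P\le3$, this gives the standard expansion
\begin{align*}
D(P\|P+\eps X)&=\frac{\eps^2}2\int_0^\infty\tr\big(X(P+\la)^{-1}X(P+\la)^{-1}\big)\,d\la+O(\eps^3\nu^{-3})\\
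&=\eps^2\int_0^\infty\frac{\langle\phi,(A+\la)^{-1}\phi\rangle}{1+\la}\,d\la+O(\eps^3\nu^{-3}),
\end{align*}
with an absolute implied constant. The same formula holds for the restrictions, with $B$ in place of $A$. By the Schur complement formula and $\langle y,(B+\la)^{-1}y\rangle\le1/4$,
\[
\langle\phi,(A+\la)^{-1}\phi\rangle-\langle\phi,(B+\la)^{-1}\phi\rangle
=\frac{|\langle y,(B+\la)^{-1}\phi\rangle|^2}{1+\la-\langle y,(B+\la)^{-1}y\rangle}
\le\frac1{3n^2}\bigg|\sum_{j=1}^n\frac{b_j^{1/2-it}}{b_j+\la}\bigg|^2 .
\]
Since $\int_0^\infty\frac{\sqrt{b_jb_k}}{(b_j+\la)(b_k+\la)}\,d\la=\ell((j-k)h)$, the right side integrates to $S_{n,h}/(3nh)$. We also have $nh\ge\frac14\log(1/\eps)-h$, $Z\ge2$ and $\eps^3\nu^{-3}=O_t(\eps^{9/4})$. Therefore, for small $\eps$,
\begin{equation}\label{eq:logdef}
\delta^0\le\frac{2\eps^2}{nh\cosh^2\pi t}+O_t(\eps^{9/4})\le\frac{9\,\eps^2}{\cosh^2(\pi t)\log(1/\eps)} .
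\end{equation}

\emph{Conclusion.} Put $\kappa=qd$ and $\eps=\frac18\cosh(\pi t)\sqrt{\kappa\log(1/\kappa)}$. For small $\kappa$ we have $\log(1/\eps)\ge\frac13\log(1/\kappa)$, so \eqref{eq:logdef} gives $\delta^0\le\kappa/2$. Apply \eqref{eq:pad} with $s=2/q$. Then $Q\le q$ and $\delta=s\delta^0\le d$. By \eqref{eq:logerr} and \eqref{eq:padQ}, $\E_t\ge\eps/12$, which proves the claim.
\end{proof}

\section{Recoverability in von Neumann algebras}\label{sec:vna}

Let $\N\subset\M$ be a unital inclusion of von Neumann algebras, and let $\rho,\si$ be faithful normal states on $\M$. We use the standard forms on Haagerup $L_2$-spaces; see \cite[Appendix A]{GW20}. Write $h_\omega$ for the density of a state $\omega$. Put $\xi=h_\rho^{1/2}$ and $\xi_\N=h_{\rho_\N}^{1/2}$, and let $\Delta=\Delta(\si,\rho)$ and $\Delta_\N=\Delta(\si_\N,\rho_\N)$ be the relative modular operators. Now $Q=\norm{\Delta\xi}{2}^2$ and $Q_\N=\norm{\Delta_\N\xi_\N}{2}^2\le Q$.

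For $\omega\in\{\rho,\si\}$, define isometries from $L_2(\N)$ to $L_2(\M)$ by
\[
W_\omega(h_{\omega_\N}^{1/2}x)=h_\omega^{1/2}x\quad(x\in\N),\qquad
W^t_\omega=\Delta(\omega,\rho)^{-it}\,W_\omega\,\Delta(\omega_\N,\rho_\N)^{it}.
\]
The map $y\mapsto W_\omega^*yW_\omega$ is the generalized conditional expectation of \cite{AC82}. Since $\Delta(\omega,\rho)^{it}$ implements the modular group of $\omega$ on $\M$, and likewise on $\N$, the map $E^t_\omega(y)=(W^t_\omega)^*yW^t_\omega$ is the rotated Petz map in the Heisenberg picture. It satisfies $\omega_\N\circ E^t_\omega=\omega$. Let $E_\rho^{\rm u}=\int E^t_\rho\,d\mu(t)$.

\begin{theorem}\label{thm:vna}
Let $\rho,\si$ be faithful normal states with $D(\rho\|\si)<\infty$ and $Q_\N<\infty$. Then
\[
\norm{\si-\si_\N\circ E^{\rm u}_\rho}{1}^2\le\int_\R\norm{\si-\si_\N\circ E^t_\rho}{1}^2d\mu(t)\le4\,Q_\N\,\delta .
\]
\end{theorem}

\begin{proof}
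The first inequality is convexity. For the second, let $\varsigma^\rho$ and $\varsigma^{\rho_\N}$ be the modular groups, with $\varsigma_t^\rho(x)=h_\rho^{it}xh_\rho^{-it}$. For $\eta\in L_2(\N)$ and $x\in\N$,
\[
W^t_\omega(\eta x)=(W_\omega^t\eta)\,\varsigma^\rho_{-t}\big(\varsigma^{\rho_\N}_t(x)\big).
\]
The $*$-homomorphism on the right does not depend on $\omega$. Hence, for $y\in\M$ and $\omega,\omega'\in\{\rho,\si\}$, the operator $(W^t_\omega)^*yW^t_{\omega'}$ commutes with the right action of $\N$, and so belongs to $\N$. With $Y=W^t_\rho-W^t_\si$,
\[
E^t_\rho(y)-E^t_\si(y)=\big((W^t_\rho)^*y^*Y\big)^*+(W^t_\si)^*yY,
\]
and both terms lie in $\N$. For $x\in\N$ we have $|\si_\N(x)|=|\langle\Delta_\N\xi_\N,x\xi_\N\rangle|\le\sqrt{Q_\N}\norm{x\xi_\N}{2}$. Since $W_\rho^t\xi_\N=\xi$, it follows that
\begin{equation}\label{eq:vna}
\norm{\si-\si_\N\circ E^t_\rho}{1}\le2\sqrt{Q_\N}\norm{Y\xi_\N}{2}=2\sqrt{Q_\N}\norm{\Delta^{it}\xi-W_\si\Delta_\N^{it}\xi_\N}{2}.
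\end{equation}

Let $V(x\xi_\N)=x\xi$ for $x\in\N$, and define $\zeta_\la$ and $F$ as in Section~\ref{sec:prelim}. The identity $\Delta^{1/2}V=W_\si\Delta_\N^{1/2}$ holds on the core $\N\xi_\N$, and hence on the domain of $\Delta_\N^{1/2}$. So $\zeta_\la$ lies in the domain of $\Delta^{1/2}$, and expanding the quadratic form proves \eqref{eq:F}. Both relative entropies are finite, so $\int F=\delta$ by Fubini's theorem. Moreover,
\[
e^{x/2}\Delta^{1/2}\zeta_{e^x}=\frac{1}{2\cosh\frac12(x-\log\Delta)}\,\xi-W_\si\frac1{2\cosh\frac12(x-\log\Delta_\N)}\,\xi_\N .
\]
By the spectral theorem, each term is square-integrable in $x\in\R$, and the $L^2$ Fourier transform of the difference is $\frac\pi{\cosh\pi t}(\Delta^{it}\xi-W_\si\Delta_\N^{it}\xi_\N)$. Plancherel's theorem gives
\[
\int_\R\norm{\Delta^{it}\xi-W_\si\Delta_\N^{it}\xi_\N}{2}^2d\mu(t)=\int_0^\infty\norm{\Delta^{1/2}\zeta_\la}{2}^2d\la\le\delta .
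\]
Combine this with \eqref{eq:vna}.
\end{proof}

\section{Conclusion}

For faithful finite-dimensional states, we have determined up to constants the worst-case error in recovering $\si$, given exact recovery of $\rho$, a bound $q\ge8$ on $\tr(\rho^{-1}\si^2)$, and a bound on any of the deficits in Table~\ref{tab}. Whenever a bound exists, the universal Petz map attains the optimal order. A single rotated Petz map attains it for the Petz--R\'enyi deficits, and loses a factor $\sqrt{\log(1/(Q\delta))}$ for the relative entropy.

Three questions remain. For sandwiched orders $\al>1$, Theorems~\ref{thm:single} and \ref{thm:sand} give the exponent $1+\al$ for a single rotation only up to a logarithm, and we do not know whether it is needed. The best constant in \eqref{eq:main} lies between $1/4$ and $1/2$. In general von Neumann algebras, we have proved only the averaged relative-entropy bound.

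\end{document}
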